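# Staircasing in inf-convolution image denoising and related transport problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The inf-convolution of first and second order total variation was proposed by Chambolle and Lions as a remedy for staircasing. We determine where it is one. We consider a piecewise smooth image on a rectangle and a noise that is small in the dual norm, and we let the length scale of the model tend to zero at a fixed contrast threshold. Noise can then create false edges near a point off the true edges if and only if this point lies on a ray of an explicit transport problem, which depends on the image only through its edges and their contrast. Elsewhere the first order component is exactly constant. We also characterize the limits of this component. For disjoint closed edges of nearly constant contrast there are no rays. Rays appear as soon as the contrast varies along a curved edge by more than an explicit, optimal amount. For total generalized variation, in the same regime, the mass of the false edges away from the true ones tends to zero. Finally, we compute the convex envelope of the horizontal and vertical total variations, which Chambolle and Lions had left open.

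*Mathematics Subject Classification (2020):* 68U10, 49J45, 49Q22

## 1. Introduction

Total variation minimization [21] restores sharp edges, but it tends to break smooth ramps into steps [15, 17, 20]. To avoid this, A. Chambolle and P.-L. Lions [9, Sect. 5] replaced the total variation by its inf-convolution with a second order functional. Given a noisy image $u_0\in L^2(\Omega)$, one solves

$$\text{Minimize }\ |Du_1|+\alpha|D^2u_2|+\frac\lambda2\|u_1+u_2-u_0\|_2^2 \tag{1}$$

and the restored image is $u=u_1+u_2$. Here $|Du_1|$ and $|D^2u_2|$ are total variations over $\Omega$, for the Euclidean and Frobenius norms. The intention is that $u_1$ should carry the edges and $u_2$ the shading. In the plane, $u_2$ is continuous and belongs to $W^{1,1}$ [12], so every step of $u$ is a step of $u_1$. The model does its job if $u_1$ is locally constant away from the true edges.

In dimension one, (1) coincides with denoising by total generalized variation (TGV), and explicit solutions are known [18, 19]. In dimension two, experiments show that (1) leaves artifacts which TGV and related models remove [2, 5, 23]. The models are known to differ by a constraint on a curl [6], but to our knowledge there is no theorem saying when or where the artifacts occur. The inclusion results of [8, 24] compare the jumps of $u$ with those of $u_0$, and give no information when the noise itself jumps everywhere. Localization results that tolerate noise are available for the plain total variation [7, 10].

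We show that the answer is given by optimal transport. If the contrast varies along an edge, the level lines of $u_1$ that follow this edge have to leave it. They cross the smooth parts of the image along straight segments, which join the places where the contrast increases to those where it decreases. These segments are exactly where the model can staircase.

In Sect. 2 we find the limit of (1) as $\alpha\to0$ with $\alpha\lambda$ fixed. Section 3 contains the main result, the characterization of the points where false edges can appear in this regime. In Sect. 4 we deduce a criterion on the contrast and solve an example. Section 5 deals with TGV and with the other inf-convolutions of [9].

We borrow the use of level sets and dual certificates from [7], and the measurement of noise in a dual norm from [16]. The link between planar least gradient problems and transport comes from [13, 14]. The decay argument of Sect. 3.2 is in the spirit of [11].

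Our assumptions are as follows.

**H1.** $\Omega\subset\mathbb R^2$ is an open rectangle. The edge set $\Sigma\subset\overline\Omega$ is a finite union of compact, connected, embedded $C^\infty$ curves, closed or not, which meet one another and $\partial\Omega$ only at their endpoints.

**H2.** The true image $g$ belongs to $\mathrm{BV}(\Omega)\cap C^2(\Omega\setminus\Sigma)$.

**H3.** $\lambda=\kappa/\alpha$, where $\kappa>0$ is fixed. We set $b=4/(3\kappa)$.

**H4.** $u_0=g+n$, where $n=n_\alpha\in L^2(\Omega)$ and $\delta(n)\to0$ as $\alpha\to0$.

The size $\delta(n)$ of the noise is the least $\delta\ge0$ such that $\lambda(n-\ell)\in\delta K_\alpha$ for some affine function $\ell$, where

$$K_\alpha=\Big\{p\in L^2(\Omega):\ \int_\Omega pq\le\min\big(|Dq|,\alpha|D^2q|\big)\ \text{ for all }q\in L^2(\Omega)\Big\}.\tag{2}$$

An affine function added to $u_0$ is simply added to $u_2$, so we always take $\ell=0$.

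We write $\Sigma^\circ$ for $\Sigma$ without the endpoints, $\tau$ for a unit tangent and $\nu=\tau^\perp$, where $\xi^\perp=(-\xi_2,\xi_1)$. Integrals over $\Sigma$ are taken with respect to length. For $q\in\mathrm{BV}(\Omega)$ we have $Dq=\nabla q\,dx+D^sq$, and the restriction of $Dq$ to $\Sigma$ is $[q]\nu\,\mathcal H^1$, where $[q]$ is the jump of $q$. The *contrast* is $h=[g]$. Perimeters in $\Omega$ and in $U$ are denoted by $P(A)$ and $P(A,U)$. We refer to [1] for standard facts on BV functions.

*Remark 1.* The parameter $\alpha$ is a length. After a dilation, H3 means that the model with fixed parameters $(1,\kappa)$ is applied to the enlarged image $g(\alpha\,\cdot)$. Thus $\alpha\to0$ describes objects that are large compared with the scale of the filter.

*Remark 2.* For fixed $\alpha$, $\delta$ is a continuous seminorm on $L^2$. By the compact embedding of BV in $L^{3/2}$, it tends to zero along every weakly null sequence in $L^3$. Hence H4 allows noise of fixed variance, provided that it oscillates fast enough.

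*Remark 3.* Problem (1) has solutions by the direct method, and $u$ is unique. A pair $(u_1,u_2)$ is a solution if and only if $p=\lambda(u_0-u)$ satisfies

$$p\in K_\alpha,\qquad\int_\Omega pu_1=|Du_1|,\qquad\int_\Omega pu_2=\alpha|D^2u_2|.\tag{3}$$By the coarea formula and lower semicontinuity, the sets $A_t=\{u_1>t\}$ then satisfy

$$\int_{A_t}p=P(A_t)\quad\text{for every }t.\tag{4}$$

The step function $u_1^\varepsilon=\varepsilon\lceil u_1/\varepsilon\rceil$ has its level sets among the $A_t$, so (3) still holds with $u_1^\varepsilon$ in place of $u_1$. Therefore $(u_1^\varepsilon,u_2)$ solves (1) for the datum $u_0+u_1^\varepsilon-u_1$, which is uniformly within $\varepsilon$ of $u_0$. Wherever $u_1$ is not constant, an arbitrarily small noise produces steps.

## 2. The limit of problem (1)

Let $\mathcal L$ be the set of 1-Lipschitz functions on $\overline\Omega$ that vanish on $\partial\Omega$. A pair $(\psi,s)\in\mathcal L\times L^\infty(\Sigma)$ is *admissible* if $|s+\partial_\tau\psi|\le1$ a.e. on $\Sigma$. In particular $|s|\le2$. Consider the problem

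$$\text{Maximize }\ G(s)=\int_\Sigma\Big(hs-\frac b3|s|^3\Big)\ \text{ over admissible pairs }(\psi,s).\tag{5}$$

By weak compactness the maximum $m$ is attained, and by strict concavity the optimal $s$ is unique. The optimal *potentials* $\psi$ form a convex compact subset of $C(\overline\Omega)$.

For $b=0$ the maximum would be $\int_\Sigma|h|+W$, where

$$W=\max_{\psi\in\mathcal L}\int_\Sigma h\,\partial_\tau\psi .$$

This is the Kantorovich norm of the tangential derivative of the contrast, with $\partial\Omega$ as a free reservoir of mass; see [22] for background. So (5) is a penalized Monge–Kantorovich problem.

Set $S=\Sigma\cup\partial\Omega$. A *ray* is a segment $[x,y]$, with $x\ne y$ in $S$, such that $\psi(x)-\psi(y)=|x-y|$ for every optimal potential. We denote by $T$ the union of the rays. If $(\psi^j)_{j\ge1}$ is dense among the optimal potentials, it suffices to test this equality on the single optimal potential $\bar\psi=\sum_j2^{-j}\psi^j$. The set $T\cup S$ is closed.

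Finally, for $v\in\mathrm{BV}(\Omega)$ let

$$\mathcal F(v)=|Dv|(\Omega\setminus\Sigma)+\int_\Sigma\varphi(h,[v]),\qquad
\varphi(h,k)=\max_{|c|\le1,\ |c+s|\le1}\Big(ck+hs-\frac b3|s|^3\Big).\tag{6}$$

**Theorem 2.1.** *Assume H1–H4, and let $(u_1,u_2)$ be solutions of (1) with $\int_\Omega u_1=0$. As $\alpha\to0$, $u_1$ stays bounded in $\mathrm{BV}(\Omega)$, and each of its $L^1$ limit points $v$ minimizes $\mathcal F$. Along the corresponding subsequence, $|Du_1|$ converges to $|Dv|$ locally weakly-$*$ in $\Omega\setminus\Sigma$.*

*Moreover $\min\mathcal F=m$. For every minimizer $v$ and almost every $t$, the boundary of $\{v>t\}$ in $\Omega\setminus\Sigma$ consists of rays, and*

$$W\le|Dv-D^sg|(\Omega)\le W+\tfrac83\,b\,\mathcal H^1(\Sigma).\tag{7}$$

The proof occupies the rest of this section. Near a compact subset of $\Sigma^\circ$ we use the signed distance $d$ to $\Sigma$, with $\nabla d=\nu$, and we extend functions on $\Sigma$ so that they are constant along normals.

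### 2.1. Smooth pairs

Let $(\psi,s)$ be admissible. Mollifying $\operatorname{sgn}\psi\,(|\psi|-\varepsilon)^+$, we obtain $\psi_j\in\mathcal L\cap C_c^\infty(\Omega)$ converging uniformly to $\psi$. Then $\nabla\psi_j$ and $\partial_\tau\psi_j$ converge weakly-$*$. After taking convex combinations, we may assume that $\partial_\tau\psi_j\to\partial_\tau\psi$ a.e. on $\Sigma$. If $\psi$ is constant near a closed disc in $\Omega$, we may take every $\psi_j$ constant on that disc.

Choose smooth $\zeta_j:\Sigma^\circ\to[-1,1]$ converging a.e. to $s+\partial_\tau\psi$, and cut-off functions $\chi_j\in C_c^\infty(\Sigma^\circ;[0,1])$ converging to 1. Put $s_j=\chi_j(\zeta_j-\partial_\tau\psi_j)$. The pairs $(\psi_j,s_j)$ are admissible and $G(s_j)\to G(s)$. We call them *smooth approximations* of $(\psi,s)$.

We have $\int_\Omega\nabla^\perp\psi_j\cdot Dq=0$ for every $q\in\mathrm{BV}(\Omega)$. If $D^sq$ is concentrated on $\Sigma$, we obtain in the limit

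$$\int_\Omega\nabla^\perp\psi\cdot\nabla q+\int_\Sigma\partial_\tau\psi\,[q]=0.\tag{8}$$

### 2.2. Compactness of the dual variables

**Lemma 2.2.** *Let $\Sigma$ satisfy H1, and let $p_\alpha\in K_\alpha$ with $\alpha\|p_\alpha\|_2^2$ bounded as $\alpha\to0$. There are a subsequence and an admissible pair $(\psi,s)$ such that*

$$\int_\Omega p_\alpha q\to\int_\Sigma s[q]\tag{9}$$

*whenever $q\in\mathrm{BV}(\Omega)$ and $D^sq$ is concentrated on $\Sigma$, and such that for every open $V\subset\Omega$*

$$\liminf\ \alpha\int_Vp_\alpha^2\ \ge\ \frac89\int_{\Sigma\cap V}|s|^3.\tag{10}$$

*Proof.* By the dual definition of the variation and the bipolar theorem, there are $\xi_\alpha\in C_c^\infty(\Omega;\mathbb R^2)$ with $|\xi_\alpha|\le1$ and $\|p_\alpha+\operatorname{div}\xi_\alpha\|_2\le\alpha$. We may assume that $\xi_\alpha\rightharpoonup\xi$ weakly-$*$ in $L^\infty(\Omega)$ and $\xi_\alpha\cdot\nu\rightharpoonup\zeta$ weakly-$*$ in $L^\infty(\Sigma)$. For $q$ as in the statement,

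$$\int_\Omega p_\alpha q\to\int_\Omega\xi\cdot\nabla q+\int_\Sigma\zeta[q].$$

If $q\in C^\infty(\overline\Omega)$, the left-hand side is $O(\alpha)$. Hence $\xi$, extended by zero, is divergence free in $\mathbb R^2$, so that $\xi=\nabla^\perp\psi$ with $\psi\in\mathcal L$. Put $s=\zeta-\partial_\tau\psi$. The pair is admissible, and (9) follows from (8).

We may also assume that $\alpha p_\alpha^2\,dx$ converges weakly-$*$ to a measure $\mu$ on $\overline\Omega$. Let $I\subset\Sigma^\circ$ be a compact arc, and let $\chi\in C_c^\infty(\Sigma^\circ)$ be supported in $I$. Extend $\chi$ along normals and cut it off at a small distance from $\Sigma$. For $L>0$ set

$$q=\chi\,1_{\{d>0\}},\qquad q_\alpha=\chi\,\Theta\Big(\frac d{\alpha L}\Big),\qquad\Theta(t)=\min\Big(1,\frac{(1+t)^+}2\Big).$$

The measure $\Theta''$ has total variation 1, and $\int|\Theta-1_{(0,\infty)}|^2=1/6$. Therefore

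$$\alpha|D^2q_\alpha|\to\frac1L\int_\Sigma|\chi|,\qquad\frac1\alpha\|q-q_\alpha\|_2^2\to\frac L6\int_\Sigma\chi^2 .$$

Write $q=q_\alpha+(q-q_\alpha)$ in (9). The support of $q-q_\alpha$ lies within $\alpha L$ of $I$, so

$$\Big|\int_\Sigma s\chi\Big|\le\frac1L\int_\Sigma|\chi|+\Big(\frac L6\,\mu(I)\int_\Sigma\chi^2\Big)^{1/2}.$$

Let $\chi\to1_I$, divide by the length of $I$, and shrink $I$ to a point. If $\mu'$ is the density of $\mu$ with respect to length on $\Sigma$, we get $|s|\le1/L+(L\mu'/6)^{1/2}$ a.e., for all rational and hence all $L>0$. Taking $L=3/|s|$ where $s\neq0$ gives $\mu'\ge\frac89|s|^3$, which implies (10). $\square$

### 2.3. Construction of dual variables

Let $s\in C_c^\infty(\Sigma^\circ)$, and let $U\Subset\Omega\setminus\Sigma$ be open, possibly empty. Choose a smooth $\theta$ with $0\le\theta\le1$, equal to 1 on $\operatorname{spt}s$ and supported in a thin tubular neighbourhood that avoids $\overline U$. The profile

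$$y(t)=\operatorname{sgn}(t)\Big(1-\big((1-|t|/3)^+\big)^3\Big)$$

belongs to $W^{2,\infty}(\mathbb R)$. It satisfies $|y|\le1$, $0\le y'\le y'(0)=1$ and $\int(y'')^2=8/9$. Define

$$Z^s=\theta\,y(sd/\alpha)\,\nu\otimes\nu,\qquad z^s=\alpha\operatorname{div}Z^s,\qquad w^s=-\operatorname{div}z^s .$$

Since $|Z^s|\le1$ and $Z^s=0$ in $U$, integration by parts gives

$$\int_\Omega w^sq=\int_\Omega z^s\cdot Dq,\qquad\Big|\int_\Omega w^sq\Big|\le\alpha|D^2q|(\Omega\setminus U),\tag{11}$$

for $q$ of bounded variation and of bounded Hessian respectively. As $\nu\cdot\nabla(sd)=s$, we have, uniformly in $\Omega$,

$$z^s=\theta s\,y'(sd/\alpha)\,\nu+O(\alpha),\qquad w^s=-\frac{\theta s^2}\alpha\,y''(sd/\alpha)+O(1).\tag{12}$$

Notice that $|s\,y'(sd/\alpha)|\le3\alpha/|d|$. Thus $z^s$ is bounded, tends to $s\nu$ on $\Sigma$, and tends to zero uniformly away from the compact set $\operatorname{spt}s\subset\Sigma$.

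We use dominated convergence in (11), and the substitution $t=sd/\alpha$ in (12). They give, for every $q\in\mathrm{BV}(\Omega)$,

$$\int_\Omega w^sq\to\int_\Sigma s[q],\qquad\alpha\|w^s\|_2^2\to\frac89\int_\Sigma|s|^3.\tag{13}$$

**Lemma 2.3.** *Let $\xi\in C_c(\Omega;\mathbb R^2)$ satisfy $|\xi|\le1$ in $\Omega$ and $|s+\xi\cdot\nu|\le1$ on $\Sigma^\circ$. If $q_\alpha$ is bounded in $\mathrm{BV}(\Omega)$ and converges to $q$ in $L^1$, then*

$$\liminf\Big\{|Dq_\alpha|-\int_U(1-|\xi|)\,|Dq_\alpha|-\int_\Omega w^sq_\alpha\Big\}\ge\int_\Omega\xi\cdot Dq .$$

*Proof.* Let $\beta_\varepsilon$ be continuous with values in $[0,1]$, equal to 1 on $\operatorname{spt}s$ and supported in its $\varepsilon$-neighbourhood. Put $\xi_\varepsilon=\xi-\beta_\varepsilon(\xi\cdot\tau)\tau$. Then $|\xi_\varepsilon|\le1$, and $\xi_\varepsilon+z^s=\xi$ in $U$ for small $\varepsilon$.

We claim that $\sup|\xi_\varepsilon+z^s|\le1+o(1)$ as $\alpha\to0$. Indeed, let $x_\alpha\to x$. If $x\notin\operatorname{spt}s$, then $z^s(x_\alpha)\to0$. Otherwise, by (12), each limit point of $(\xi_\varepsilon+z^s)(x_\alpha)$ is the value at $x$ of $(\xi\cdot\nu+ts)\nu$ for some $t\in[0,1]$. This has norm at most 1.

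Integrating $\xi_\varepsilon+z^s$ against $Dq_\alpha$, we find that the lower limit is at least $\int\xi_\varepsilon\cdot Dq$. This tends to $\int\xi\cdot Dq$ as $\varepsilon\to0$, because $Dq$ has no tangential component on $\Sigma$. $\square$

When $\xi=\nabla^\perp\psi$ with $\psi\in C_c^\infty(\Omega)$, the right-hand side is zero. By compactness, the convergence of $q_\alpha$ is then not needed.

### 2.4. Passage to the limit

Set

$$w=\lambda(g-u)=p-\lambda n,\qquad E_\alpha=|Du_1|+\alpha|D^2u_2|+\frac{\|w\|_2^2}{2\lambda},\qquad G_\alpha(w)=\int_\Omega wg-\frac{\|w\|_2^2}{2\lambda}.$$

Write $\delta=\delta(n)$. Then $w\in(1+\delta)K_\alpha$, and (3) gives

$$E_\alpha=G_\alpha(w)+\lambda\int_\Omega nu,\qquad\Big|\lambda\int_\Omega nu\Big|\le\delta E_\alpha.\tag{14}$$

Since $G_\alpha(w)\le(1+\delta)|Dg|$, the energy $E_\alpha$ is bounded as soon as $\delta\le1/2$. So are $|Du_1|$ and $\alpha\|w\|_2^2$. Under H4, Lemma 2.2 applied to $w/(1+\delta)$ yields

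$$\limsup E_\alpha\le m,\tag{15}$$

because $\frac1{2\kappa}\cdot\frac89=\frac b3$.

For the lower bound we use $u=g-w/\lambda$ to write

$$E_\alpha=\Big(|Du_1|-\int_\Omega w^su_1\Big)+\Big(\alpha|D^2u_2|-\int_\Omega w^su_2\Big)+\frac{\|w-w^s\|_2^2}{2\lambda}+G_\alpha(w^s).$$

Suppose that $u_1\to v$ in $L^1$, and let $\xi,s,U$ be as in Lemma 2.3. That lemma, (11) and (13) give

$$\liminf\Big\{E_\alpha-\int_U(1-|\xi|)|Du_1|-\alpha|D^2u_2|(U)-\frac{\|w-w^s\|_2^2}{2\lambda}\Big\}\ge\int_\Omega\xi\cdot Dv+G(s).\tag{16}$$

This inequality uses only $\delta\le1/2$, and not H4.

Choose measurable functions $c,s$ on $\Sigma$ that attain the maximum in $\varphi(h,[v])$. Consider the field equal to $c\nu$ on $\Sigma$, to $0$ on $\overline U$, and to $Dv/|Dv|$ elsewhere. Approximate it, almost everywhere for $|Dv|$ and for length on $\Sigma$, by fields $\xi_j\in C_c^\infty(\Omega\setminus\overline U;\mathbb R^2)$ with $|\xi_j|\le1$. Define $s_j$ as in Sect. 2.1, with $c$ and $\xi_j\cdot\nu$ in place of $\partial_\tau\psi$ and $\partial_\tau\psi_j$. From (15) and (16) we obtain

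$$\mathcal F(v)-|Dv|(\overline U)+\limsup|Du_1|(U)\le m.\tag{17}$$

Now let $v\in\mathrm{BV}(\Omega)$ be arbitrary. Let $(\psi,s)$ be optimal in (5), put $c=\partial_\tau\psi$, and take smooth approximations. Since $\int\nabla^\perp\psi_j\cdot Dv=0$,

$$\mathcal F(v)-m=\lim_j\int_{\Omega\setminus\Sigma}\big(|Dv|-\nabla^\perp\psi_j\cdot Dv\big)+\int_\Sigma\Big(\varphi(h,[v])-c[v]-hs+\frac b3|s|^3\Big).\tag{18}$$

Both terms are nonnegative, so $\mathcal F\ge m$. By (17) with $U=\emptyset$, every limit point of $u_1$ minimizes $\mathcal F$ and $\min\mathcal F=m$. For general $U$, (17) becomes $\limsup|Du_1|(U)\le|Dv|(\overline U)$. Together with lower semicontinuity, this proves the convergence of $|Du_1|$ in $\Omega\setminus\Sigma$.

Let $v$ be any minimizer. It has least gradient locally in $\Omega\setminus\Sigma$, so its superlevel sets locally minimize perimeter there [3, Theorem 1]. In the plane, their boundaries are therefore unions of segments with endpoints in $S$. Both terms of (18) vanish. Take $\psi=\bar\psi$ and apply the coarea formula and Fatou's lemma to the first term. For almost every level, each such segment $[x,y]$ satisfies $|\bar\psi(x)-\bar\psi(y)|=|x-y|$, and so it is a ray.

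It remains to prove (7). For $\psi\in\mathcal L\cap C_c^\infty(\Omega)$ and any $v\in\mathrm{BV}(\Omega)$,

$$\int_\Sigma h\,\partial_\tau\psi=\int_\Omega\nabla^\perp\psi\cdot(D^sg-Dv),$$

which gives the lower bound. The upper bound follows from $m\le\int_\Sigma|h|+W$ and $\varphi(h,k)\ge|h|+|k-h|-8b/3$. Theorem 2.1 is proved. $\square$

*Remark.* The lower bound in (7) holds for every $v\in\mathrm{BV}(\Omega)$. If $W>0$, no choice of $\alpha$ and $\lambda$ can make $Du_1$ converge, even as a distribution, to the true edge measure $D^sg$.

## 3. Where false edges can appear

Theorem 2.1 does not see steps of vanishing height, nor small closed contours. The following result takes them into account.

**Theorem 3.1.** *Assume H1–H3, let $u_0=g+n$, and let $x_0\in\Omega\setminus\Sigma$.*

*(i) If $x_0\notin T$, there are a disc $B$ centred at $x_0$ and numbers $\alpha_0,\delta_0>0$ with the following property. Whenever $\alpha\le\alpha_0$ and $\delta(n)\le\delta_0$, the component $u_1$ of every solution of (1) is constant in $B$. In particular, $u$ is continuous and has bounded Hessian in $B$.*

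*(ii) If $x_0\in T$, then for every disc $B$ centred at $x_0$, every $\delta_0>0$ and every sufficiently small $\alpha$, there is a noise with $\delta(n)\le\delta_0$ for which the jump set of $u$ has positive length in $B$.*

To prove (i), we fix a disc $B$ depending only on $x_0$ and on problem (5). It is then enough to obtain the conclusion eventually along any sequence satisfying H4. We assume throughout that $\delta\le1/2$.

### 3.1. All level lines are short near $x_0$

The extremal 1-Lipschitz extensions of $\bar\psi|_S$ are

$$\psi^-(x)=\max_{x'\in S}\big(\bar\psi(x')-|x-x'|\big),\qquad\psi^+(x)=\min_{x'\in S}\big(\bar\psi(x')+|x-x'|\big).$$

If they were equal at $x_0$, the two extremal points would be the ends of a ray through $x_0$. Hence we can choose $\gamma$ with $\psi^-(x_0)<\gamma<\psi^+(x_0)$.

The function $\psi=\max(\psi^-,\min(\gamma,\psi^+))$ agrees with $\bar\psi$ on $S$, so it is an optimal potential. It is constant near the closure of a disc $U=B(x_0,3R_0)\Subset\Omega\setminus\Sigma$, with $R_0\le1$. We take $B=B(x_0,R_0)$.

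Let $(\psi_j,s_j)$ be smooth approximations with $\psi_j$ constant in $U$, and put $\varepsilon_j=m-G(s_j)$, so that $\varepsilon_j\to0$. By (15), and (16) with $\xi=\nabla^\perp\psi_j$,

$$\limsup\Big\{|Du_1|(U)+\alpha|D^2u_2|(U)+\frac{\|w-w^{s_j}\|_2^2}{2\lambda}\Big\}\le\varepsilon_j.\tag{19}$$

We need an interpolation inequality. Let $f\in L^2(\Omega)$ satisfy $|\int fq|\le3\alpha|D^2q|$ for all $q$, and let $A\subset\Omega$ have finite perimeter. Extend $1_A$ by reflection and mollify it at a small scale $L\alpha$. The result $q$ satisfies

$$\alpha|D^2q|\le CP(A)/L,\qquad\|1_A-q\|_2^2\le\|1_A-q\|_1\le CL\alpha P(A).$$

If $A^{L\alpha}$ is the $L\alpha$-neighbourhood of $A$ in $\Omega$, it follows that

$$\Big|\int_Af\Big|\le\frac{C_0}LP(A)+C_0\|f\|_{L^2(A^{L\alpha})}\big(L\alpha P(A)\big)^{1/2}.\tag{20}$$

With $f=w$ and $L=L_0:=4C_0$, this gives a constant $C_1$ such that

$$\Big|\int_Aw\Big|\ge\frac12P(A)\quad\Longrightarrow\quad P(A)\le C_1\,\alpha\int_{A^{L_0\alpha}}w^2.\tag{21}$$

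By (4), $\int_{A_t}w\ge(1-\delta)P(A_t)$. So the perimeters $P(A_t)$ are bounded uniformly in $t$ and $\alpha$.

Choose any level $t=t_\alpha$ for each $\alpha$. Apply Lemma 2.3 to $1_{A_t}$ with $\xi=\nabla^\perp\psi_j$, and then (20) to $f=w-w^{s_j}$. Using (19), we get

$$\limsup P(A_t,U)\le\limsup\int_{A_t}(w-w^{s_j})\le\frac CL+C\sqrt{L\varepsilon_j},$$

with $C$ independent of $j$ and $L$. Let $j\to\infty$ and then $L\to\infty$. Using also (19), and the fact that $w^{s_j}=0$ in $U$, we conclude that

$$\sup_tP(A_t,U)\to0,\qquad|Du_1|(U)+\alpha|D^2u_2|(U)+\frac1\lambda\int_Uw^2\to0.\tag{22}$$

### 3.2. Elimination of short level lines

Fix $x\in B$ and write $B_R=B(x,R)$. For $R\le2R_0$ set

$$\mathcal E(R)=|Du_1|(B_R)+\alpha|D^2u_2|(B_R)+\frac1\lambda\int_{B_R}w^2,\qquad\rho(R)=\sup_tP(A_t,B_R).$$

The constants below depend only on $\kappa$, $\Omega$ and $\sup_U|D^2g|$.

**Lemma 3.2.** *There are $\varepsilon_0>0$ and $C_2$ such that, if $\max(1,6L_0)\,\alpha\le R\le R_0$ and $\rho(R)\le\varepsilon_0R$, then*

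$$\mathcal E(R/2)\le\tfrac18\mathcal E(R)+C_2\big(\alpha R^2+\alpha^3R^{-2}\big),\qquad\rho(R/4)\le C_1\kappa\,\mathcal E(R/2).\tag{23}$$

*If in addition $\lambda\,\mathcal E(R/2)<\pi$, then $u_1$ is constant in $B_{R/4}$.*

*Proof.* Let $t_0$ be a median of $u_1$ in $B_R$. Put $q_1=u_1-t_0$ and $q_2=u_2+t_0-g$, so that $q_1+q_2=-w/\lambda$. The relative isoperimetric inequality and the coarea formula give

$$\int_{B_R}|q_1|\le C\int_{\mathbb R}P(A_t,B_R)^2\,dt\le C\varepsilon_0R\,\mathcal E(R).\tag{24}$$

Take $\eta\in C_c^\infty(B_R;[0,1])$ equal to 1 in $B_{R/2}$, with $|\nabla\eta|\le C/R$ and $|D^2\eta|\le C/R^2$. Set

$$I=\int\eta|Du_1|+\alpha\int\eta|D^2u_2|,$$

$$Q=\int|q_1||\nabla\eta|+\alpha\int\big(\eta|D^2g|+2|\nabla\eta||\nabla q_2|+|q_2||D^2\eta|\big).$$

By (3) and the product rule,

$$\int p\,\eta(q_1+q_2)\ge|Du_1|-|D(u_1-\eta q_1)|+\alpha|D^2u_2|-\alpha|D^2(u_2-\eta q_2)|\ge I-Q.$$

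Similarly,

$$\lambda\int n\,\eta(q_1+q_2)\le\delta\big(|D(\eta q_1)|+\alpha|D^2(\eta q_2)|\big)\le\delta(I+Q).$$

Subtracting, we get $(1-\delta)I+\lambda^{-1}\int\eta w^2\le(1+\delta)Q$. Hence $\mathcal E(R/2)\le3Q$.

For every $\omega\in(0,1)$ we have the standard scale invariant inequality

$$\frac1R\int_{B_R}|\nabla q_2|\le\omega|D^2q_2|(B_R)+\frac{C_\omega}{R^2}\int_{B_R}|q_2|.$$

Use it together with $|q_2|\le|q_1|+|w|/\lambda$, the bound $\alpha\le R$, (24) and the Cauchy–Schwarz inequality. The result is

$$Q\le(C\omega+C_\omega\varepsilon_0)\,\mathcal E(R)+C_\omega\alpha R^2+C_\omega\big(\alpha^3R^{-2}\mathcal E(R)\big)^{1/2}.$$

Choose $\omega$ small, and then $\varepsilon_0<1/12$ small. Young's inequality gives the first estimate in (23).

Now fix $t$. For almost every $r<R$, the inner and outer traces of $1_{A_t}$ on $\partial B_r$ coincide. Their variation along the circle is an integer $N(r)$, and $\int_0^RN(r)\,dr\le P(A_t,B_R)<R/12$. So for some $r\in(R/4,R/3)$ the traces are constant.

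Put $A=A_t\cap B_r$ if this constant is 0, and $A=B_r\setminus A_t$ if it is 1. Then $1_{A_t}=\pm1_A+1_{A'}$ for a set $A'$, with

$$P(A)=P(A_t,B_r),\qquad P(A_t)=P(A)+P(A').$$

Since $p\in K_\alpha$, (4) forces $\pm\int_Ap=P(A)$. Thus $|\int_Aw|\ge P(A)/2$. As $A^{L_0\alpha}\subset B_{R/2}$, (21) gives the second estimate in (23).

Finally, the isoperimetric inequality yields

$$\frac12P(A)\le\|w\|_{L^2(B_{R/2})}|A|^{1/2}\le\Big(\frac{\lambda\,\mathcal E(R/2)}{4\pi}\Big)^{1/2}P(A).$$

If $\lambda\,\mathcal E(R/2)<\pi$, then $P(A)=0$ for every $t$, so $u_1$ is constant in $B_{R/4}$. $\square$

*Proof of Theorem 3.1 (i).* Fix $M\ge\max(1,6L_0)$ such that $9C_1C_2\kappa M^{-3}\le\varepsilon_0$ and $9C_2\kappa M^{-2}<\pi$. Let $R_j=4^{-j}R_0$ and $e_j=\mathcal E(2R_j)/R_j$. By (22), for small $\alpha$ and all $x\in B$,

$$M\alpha\le R_0,\qquad\rho(R_0)\le\varepsilon_0R_0,\qquad e_0+8C_2\alpha\le C_2M^{-3}.$$

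If $R_j\ge M\alpha$ and $\rho(R_j)\le\varepsilon_0R_j$, then (23) gives

$$e_{j+1}\le\tfrac12e_j+4C_2(\alpha+M^{-3}),\qquad\rho(R_{j+1})\le C_1\kappa\,e_{j+1}R_{j+1}.$$

By induction, $e_{j+1}\le9C_2M^{-3}$ and $\rho(R_{j+1})\le\varepsilon_0R_{j+1}$ as long as $R_j\ge M\alpha$.

For the last such $j$ we have $R_{j+1}<M\alpha$, so

$$\lambda\,\mathcal E(R_j/2)=\lambda R_{j+1}e_{j+1}\le9C_2\kappa M^{-2}<\pi.$$

By Lemma 3.2, $u_1$ is constant near $x$. This holds for every $x\in B$, so $u_1$ is constant in $B$. $\square$

### 3.3. Creation of an edge on a ray

We now prove (ii). We may assume that $B\Subset\Omega\setminus\Sigma$. Let $\Gamma\subset B$ be a closed segment contained in a ray through $x_0$, oriented so that $\partial_\tau\psi=1$ on $\Gamma$ for every optimal potential.

Take a nonzero $\sigma\in C_c^\infty(\Gamma^\circ)$ with $0\le\sigma\le1/2$. Construct $w^\sigma$ as in Sect. 2.3, for the curve $\Gamma$ and with support in $B$. By (11) and (12), $w^\sigma\in K_\alpha$ for small $\alpha$. Put $\varepsilon=\min(\delta_0,1)/2$ and $n=\varepsilon w^\sigma/\lambda$. Then $\delta(n)\le\varepsilon$ and $p=w+\varepsilon w^\sigma$.

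Suppose that $u_1$ is constant in $B$ along a sequence $\alpha\to0$. Then

$$\lambda\int_\Omega nu=\varepsilon\int_\Omega w^\sigma u_2\le\alpha|D^2u_2|(B).$$

Use (14), and (16) with $U=B$ and smooth approximations of an optimal pair. They give

$$\liminf G_\alpha(w)\ge\liminf\big(E_\alpha-\alpha|D^2u_2|(B)\big)\ge m.\tag{25}$$

Apply Lemma 2.2, for the edge set $\Sigma\cup\Gamma$, first to $p$ and then to $w/2$. Let $(\psi,s)$ be the pair obtained from $p$. By (9) and (13), the density obtained from $w/2$ equals $(s-\varepsilon\sigma)/2$ on $\Gamma$, and $\int wg\to\int_\Sigma hs$. Now use (10) for $p=w$ in $\Omega\setminus\overline B$, and for $w/2$ in $B$. Along the subsequence we find

$$\limsup G_\alpha(w)\le G(s|_\Sigma)-\frac b6\int_\Gamma|s-\varepsilon\sigma|^3.$$

Comparison with (25) shows that $\psi$ is an optimal potential and that $s=\varepsilon\sigma$ on $\Gamma$. But then $s+\partial_\tau\psi=1+\varepsilon\sigma$ on $\Gamma$, which contradicts admissibility.

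Thus $u_1$ is not constant in $B$ when $\alpha$ is small. By Remark 3, a further arbitrarily small change of the noise replaces $u_1$ by a step function that is not constant in $B$, and leaves $u_2$ unchanged. By Remark 2 we can keep $\delta(n)\le\delta_0$. This completes the proof of Theorem 3.1. $\square$

## 4. Some consequences for the model

The presence of rays is governed by the variation of the contrast, measured against $b$.

**Proposition 4.1.** *Assume H1–H3, and that $h$ is continuous on each curve of $\Sigma$.*

*(i) Suppose that $\Sigma$ consists of disjoint closed curves in $\Omega$. There is $c_0=c_0(\Sigma,\Omega)>0$ such that $T=\emptyset$ whenever the oscillation of $h$ on each curve is at most $c_0b$.*

*(ii) Suppose that one of the curves, $\Gamma$, contains no straight segment, and that*

$$\operatorname{osc}_\Gamma|h|>4b=\frac{16}{3\alpha\lambda}.$$

*Then every minimizer $v$ of $\mathcal F$ satisfies $|Dv|(\Omega\setminus\Sigma)>0$. In particular $T$ meets $\Omega\setminus\Sigma$. The constant 4 cannot be lowered.*

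*Proof.* (i) On each closed curve, the mean $\bar s$ of an admissible $s$ lies in $[-1,1]$. Let $s$ maximize $G$ over $L^3(\Sigma)$ under these constraints alone. Variations of zero mean show that $h-bs|s|$ is constant on each curve. Hence $\operatorname{osc}s\le\sqrt{2c_0}$ there.

On each curve let $\psi$ be a primitive of $\bar s-s$ that vanishes at some point, and set $\psi=0$ on $\partial\Omega$. The Lipschitz constant of $\psi$ on $S$ is at most $C(\Sigma,\Omega)\sqrt{c_0}$, which is less than 1 for small $c_0$. Extend $\psi$ with the same constant. Then $(\psi,s)$ is admissible, hence optimal, and there is no ray.

(ii) Suppose that $|Dv|(\Omega\setminus\Sigma)=0$. Then $[v]$ is a constant $k$ on $\Gamma$, and after a change of signs $k\ge0$. Let $(\psi,s)$ be optimal, and put $c=\partial_\tau\psi$, $\zeta=c+s$ and $a=h-bs|s|$.

By (18), at almost every point $(c,\zeta)$ maximizes $ck+h(\zeta-c)-\frac b3|\zeta-c|^3$ over $[-1,1]^2$. The partial derivatives in $c$ and $\zeta$ are $k-a$ and $a$, and $|h-a|\le4b$. Thus $c=-1$ where $h>k+4b$, and $c=1$ where $h<k-4b$.

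If $k>0$, then $c=1$ wherever $h<k$. Indeed $c<1$ would imply $a\ge k>0$, hence $\zeta=1$ and $s>0$, hence $a<h<k$.

Since $\psi$ is 1-Lipschitz, $c$ cannot equal 1 a.e., or $-1$ a.e., on an arc that is not a segment. As $h$ is continuous, it takes its values in $[k,k+4b]$ if $k>0$, and in $[-4b,4b]$ if $k=0$. Both cases contradict the assumption.

To see that 4 is optimal, let $\Sigma$ be a circle. Take a smooth $\psi$ on $\Sigma$, supported in a very short arc, such that $c=\partial_\tau\psi$ has range $[-1+\varepsilon,1-\varepsilon]$. Extended by zero to $\partial\Omega$, it has Lipschitz constant less than 1 on $S$. Put $s=1-c$ and take an image with contrast $h=1+bs^2$. Then $s$ maximizes $G$ under the constraint $|\bar s|\le1$, so $T=\emptyset$ as in (i). However $\operatorname{osc}h=4b(1-\varepsilon)$. $\square$

Under the assumptions of (i), Theorem 3.1 confirms the expectation of [9]: whatever the shading, there are eventually no steps on any compact subset of $\Omega\setminus\Sigma$. The next example shows how complete the failure can be otherwise.

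*Example.* We place a linear ramp on a flat background. Suppose that $\overline{B(0,2)}\subset\Omega$ and $b\le1/4$. Let $\Sigma$ be the unit circle with its inner normal, and set

$$r=1+x_1,\qquad g=r\,1_{B(0,1)},\qquad v=(r-br^2)\,1_{B(0,1)}.$$

Take $\psi\in\mathcal L$ equal to $-x_2$ in the unit disc. On $\Sigma$ we have $h=r$ and $c=\partial_\tau\psi=-x_1$, and we put $s=r$.

With the notation above, $\zeta=1$ and $a=[v]\ge0$. So $(c,s)$ attains the maximum in $\varphi(h,[v])$. Moreover $\partial_1v>0$ in the disc, and the divergence theorem gives $|Dv|(\Omega\setminus\Sigma)=-\int_\Sigma c[v]$. Hence $\mathcal F(v)=G(s)$, and both are optimal.

The only segments with ends in $S$ on which $\psi$ has slope 1 are the vertical chords. They are level lines of $v$, so by Theorem 2.1 and continuity they are exactly the rays. Any other minimizer is then constant outside the disc and depends only on $x_1$ inside. Its jump equals $a$ by (18), because $|c|<1$ a.e. So $v$ is unique up to a constant.

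Thus the rays fill the disc, and $u_1$ takes over the whole ramp except for the term $br^2$.

Remark 3 turns such a component into steps by a particular noise. In fact $Du_1$ is singular for most data, in the sense of Baire.

**Proposition 4.2.** *Fix $\alpha,\lambda>0$. For all $u_0$ in a dense $G_\delta$ subset of $L^2(\Omega)$, every solution of (1) satisfies $\nabla u_1=0$ a.e., that is, $Du_1=D^su$.*

*Proof.* Normalize $\int u_1=0$. The function $p$ depends continuously on $u_0$ in $L^2$. If $u_0^j\to u_0$, a subsequence of any corresponding solutions converges weakly in $L^2$. By (3) and lower semicontinuity, the limit is a solution and $|Du_1^j|=\int p^ju_1^j\to|Du_1|$. So $u_1^j\to u_1$ strictly in BV.

The functional

$$N(q)=\int_\Omega\min(|\nabla q|,1)=\inf_{\eta\in C(\overline\Omega;[0,1])}\Big(\int_\Omega\eta|Dq|+\int_\Omega(1-\eta)\,dx\Big)$$

is upper semicontinuous for strict convergence. Hence the set $O_k$ of data for which all solutions satisfy $N(u_1)<1/k$ is open.

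Given $u_0$, choose a solution for which $|Du_1|$ is maximal; one exists by the compactness above. Let $(\tilde u_1,\tilde u_2)$ be any solution for the datum $u_0+u_1^\varepsilon-u_1$ of Remark 3. Since $\tilde u_1+\tilde u_2=u_1^\varepsilon+u_2$, we have

$$|D^s\tilde u_1|=|Du_1^\varepsilon|=\int_\Omega pu_1^\varepsilon\to|Du_1|\quad\text{as }\varepsilon\to0.$$

On the other hand $\limsup|D\tilde u_1|\le|Du_1|$, by compactness and maximality. Therefore $\int|\nabla\tilde u_1|\to0$, and $O_k$ is dense. Baire's theorem concludes the proof. $\square$

For such data, Theorem 2.1 describes the singular part of $Du$ itself. We make no claim about the singular part produced by a given random noise.

## 5. Other inf-convolutions

Rays arise because (1) splits $Du$ into two *gradients*. In TGV [4, 5] the splitting is made among all vector fields:

$$\mathrm{TGV}_\alpha(u)=\min_{\mathbf v}\ |Du-\mathbf v|(\Omega)+\alpha|\operatorname{Sym}D\mathbf v|(\Omega).$$

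The tools of Sect. 2 show that this removes the phenomenon.

**Proposition 5.1.** *Assume H1–H3, and let $u_0=g+n$ with $\lambda|\int nq|\le\delta\,\mathrm{TGV}_\alpha(q)$ for all $q\in\mathrm{BV}(\Omega)$, where $\delta\to0$ as $\alpha\to0$. Let $u$ minimize $\mathrm{TGV}_\alpha(u)+\frac\lambda2\|u-u_0\|_2^2$, and let $\mathbf v$ be an optimal field. Then for every $\eta\in C(\overline\Omega)$,*

$$\int_\Omega\eta\,|Du-\mathbf v|\to\int_\Sigma\eta\,(|h|-b)^+ .$$

*In particular, the mass of $D^su$ outside any fixed neighbourhood of $\Sigma$ tends to zero.*

*Proof.* Put $w=\lambda(g-u)$ and $E'_\alpha=\mathrm{TGV}_\alpha(u)+\|w\|_2^2/(2\lambda)$. As in (14), $E'_\alpha$ is bounded and equals $G_\alpha(w)+o(1)$. Moreover

$$\Big|\int_\Omega wq\Big|\le(1+\delta)\mathrm{TGV}_\alpha(q)\le(1+\delta)\min(|Dq|,\alpha|D^2q|).$$

So Lemma 2.2 applies to $w/(1+\delta)$.

For $q$ as in (9), approximating $\nabla q$ in $L^1$ by smooth fields gives $\limsup\mathrm{TGV}_\alpha(q)\le\int_\Sigma|[q]|$. The limit density therefore satisfies $|s|\le1$. Thus

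$$\limsup E'_\alpha\le\int_\Sigma M(1),\qquad\text{where }M(r)=\max_{|s|\le r}\Big(hs-\frac b3|s|^3\Big).$$

Let $|t|$ be small, and let $s\in C_c^\infty(\Sigma^\circ)$ satisfy $|s|\le1+t\eta$. By (12), $|z^s|\le1+t\eta+o(1)$ uniformly. We also have

$$\int_\Omega w^su=\int_\Omega z^s\cdot(Du-\mathbf v)-\alpha\int_\Omega Z^s:\operatorname{Sym}D\mathbf v,\qquad\int_\Omega w^su+\frac{\|w\|_2^2}{2\lambda}\ge G_\alpha(w^s).$$

Using (13) and taking the supremum over $s$, we get

$$\liminf\Big(E'_\alpha+t\int_\Omega\eta|Du-\mathbf v|\Big)\ge\int_\Sigma M(1+t\eta).$$

Subtract the bound on $E'_\alpha$, divide by $|t|$, and let $t\to0$ from both sides. Since $M'(1)=(|h|-b)^+$, the result follows. $\square$

*Remark.* The same distinction affects formula (31) of [9], which identifies the inf-convolution of $|Du|$ and $\frac1{2\varepsilon}\int|\nabla u|^2$ with the Huber functional. For the example of Sect. 4 and every $q\in W^{1,1}(\Omega)$,

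$$|D(g-q)|\ge|D^sg|+\int_\Omega\nabla^\perp\psi\cdot(\nabla g-\nabla q)=|D^sg|+\pi=|Dg|.$$

The inf-convolution at $g$ therefore equals $|Dg|$ for every $\varepsilon$, while the Huber functional is strictly smaller. In dimension two that formula is only a lower bound.

We end with the directional model of [9]. Let $J_1(u)=|D_xu|(\Omega)$ and $J_2(u)=|D_yu|(\Omega)$ on $L^2(\Omega)$, where $\Omega=(0,a_1)\times(0,a_2)$. The convex envelope of their minimum is left uncomputed there. It is also a transport cost.

**Proposition 5.2.** *For every $u\in L^2(\Omega)$,*

$$\big(\min(J_1,J_2)\big)^{**}(u)=\sup\Big\{\int_\Omega u\,\partial_x\partial_y\psi:\ \psi\in C_c^\infty(\Omega),\ |\partial_x\psi|\le1,\ |\partial_y\psi|\le1\Big\}.$$

*That is, the lower semicontinuous convex envelope is the Kantorovich norm of $\partial_x\partial_yu$ for the $\ell^1$ distance, with $\partial\Omega$ as a free reservoir.*

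*Proof.* By homogeneity, the left-hand side is the support function of the set $K$ of those $f\in L^2$ such that $\int fq\le\min(J_1(q),J_2(q))$ for all $q$. The functions $\partial_x\partial_y\psi$ in the statement belong to $K$, and we show that they are dense in it.

Let $f\in K$. Testing with $q=1_{(0,t)}(x)\chi(y)$ shows that, for almost every $y$, $|\int_0^tf(x,y)\,dx|\le1$ for all $t$ and $\int_0^{a_1}f(x,y)\,dx=0$. The same holds with the variables exchanged.

Extend $f$ by zero and put $\psi(x,y)=\int_{-\infty}^x\int_{-\infty}^yf$. Then $\psi$ vanishes outside $\Omega$, its partial derivatives are bounded by 1, and $\partial_x\partial_y\psi=f$ in $\mathbb R^2$. With the origin at the centre of $\Omega$, replace $\psi$ by $t\psi(\cdot/t)$, $t<1$, and mollify. The bounds are preserved, and the mixed derivatives converge to $f$ in $L^2$ as $t\to1$ and the mollification scale tends to zero. $\square$

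For an image that is constant on pixels, $\partial_x\partial_yu$ is a sum of Dirac masses at the interior pixel corners, with weights $u_{i+1,j+1}-u_{i+1,j}-u_{i,j+1}+u_{i,j}$. The envelope is then the value of a single minimum cost flow problem on the grid.

## References

1. Ambrosio L., Fusco N., Pallara D. (2000): Functions of bounded variation and free discontinuity problems. Oxford University Press
2. Benning M., Brune C., Burger M., Müller J. (2013): Higher-order TV methods – enhancement via Bregman iteration. J. Sci. Comput. **54**, 269–310
3. Bombieri E., De Giorgi E., Giusti E. (1969): Minimal cones and the Bernstein problem. Invent. Math. **7**, 243–268
4. Bredies K., Holler M. (2020): Higher-order total variation approaches and generalisations. Inverse Problems **36**, 123001
5. Bredies K., Kunisch K., Pock T. (2010): Total generalized variation. SIAM J. Imaging Sci. **3**, 492–526
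6. Brinkmann E.-M., Burger M., Grah J.S. (2019): Unified models for second-order TV-type regularisation in imaging: a new perspective based on vector operators. J. Math. Imaging Vision **61**, 571–601
7. Chambolle A., Duval V., Peyré G., Poon C. (2017): Geometric properties of solutions to the total variation denoising problem. Inverse Problems **33**, 015002
8. Chambolle A., Łasica M. (2024): Inclusion and estimates for the jumps of minimizers in variational denoising. SIAM J. Imaging Sci. **17**
9. Chambolle A., Lions P.-L. (1997): Image recovery via total variation minimization and related problems. Numer. Math. **76**, 167–188
10. De Castro Y., Duval V., Petit R. (2023): Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709
11. De Giorgi E., Carriero M., Leaci A. (1989): Existence theorem for a minimum problem with free discontinuity set. Arch. Rational Mech. Anal. **108**, 195–218
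12. Demengel F. (1984): Fonctions à hessien borné. Ann. Inst. Fourier **34**, 155–190
13. Dweik S., Santambrogio F. (2019): $L^p$ bounds for boundary-to-boundary transport densities, and $W^{1,p}$ bounds for the BV least gradient problem in 2D. Calc. Var. Partial Differential Equations **58**, 31
14. Górny W., Rybka P., Sabra A. (2017): Special cases of the planar least gradient problem. Nonlinear Anal. **151**, 66–95
15. Jalalzai K. (2016): Some remarks on the staircasing phenomenon in total variation-based image denoising. J. Math. Imaging Vision **54**, 256–268
16. Meyer Y. (2001): Oscillating patterns in image processing and nonlinear evolution equations. American Mathematical Society, Providence
17. Nikolova M. (2000): Local strong homogeneity of a regularized estimator. SIAM J. Appl. Math. **61**, 633–658
18. Papafitsoros K., Bredies K. (2015): A study of the one dimensional total generalised variation regularisation problem. Inverse Probl. Imaging **9**, 511–550
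19. Pöschl C., Scherzer O. (2015): Exact solutions of one-dimensional total generalized variation. Commun. Math. Sci. **13**, 171–202
20. Ring W. (2000): Structural properties of solutions to total variation regularization problems. M2AN Math. Model. Numer. Anal. **34**, 799–810
21. Rudin L., Osher S., Fatemi E. (1992): Nonlinear total variation based noise removal algorithms. Physica D **60**, 259–268
22. Santambrogio F. (2015): Optimal transport for applied mathematicians. Birkhäuser
23. Setzer S., Steidl G., Teuber T. (2011): Infimal convolution regularizations with discrete $\ell_1$-type functionals. Commun. Math. Sci. **9**, 797–827
24. Valkonen T. (2017): The jump set under geometric regularisation. Part 2: higher-order approaches. J. Math. Anal. Appl. **453**, 1044–1085
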